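# The Cost in Bits of Conjugate Gradient and Lanczos Steps for Solving Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Conjugate gradient and Lanczos methods find a Newton step in $d$ iterations, with a few stored vectors, when the Jacobian has $d$ distinct singular values. We study what remains of this property when storage is counted in bits. Consider any randomized algorithm that receives exact function values and exact Jacobian products and keeps $S$ bits between calls. For condition number $\kappa\ge d^5$ and dimension $n\ge64d^3$, we prove that reducing the residual by a factor $10^3$ takes $\Omega\big(d^2\log\kappa/(S/n+\log\kappa)\big)$ calls in the worst case, already for affine positive definite systems. For large $d$, termination in $O(d)$ calls therefore needs $\Omega(nd\log\kappa)$ bits, and this amount suffices if $n\le\kappa^d$. The lower bound persists if only the operands and the output are limited to $S$ bits, and we give a matching algorithm in that model for word lengths between $\log(n\kappa)$ and $d\log\kappa$. We also show that, with exact products, the residual of $d$ conjugate gradient steps can be approximately matched using polylogarithmically many bits per unknown, $O(d)$ long scalars and quasi-polynomially many calls.

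**Keywords** Nonlinear systems · Conjugate gradient · Lanczos method · Finite termination · Memory lower bound

## 1 Introduction

We study the resources needed by matrix-free methods for the system

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable. At a current point $x$, write $F=F(x)$ and $J=F'(x)$. The Gauss–Newton step solves

$$\min_p\ \tfrac12\|F+Jp\|^2. \tag{1.2}$$

Conjugate gradients [9] and the Lanczos process [7] are the standard tools for such subproblems. Jia, Wang and Zhu [10] combine the two recurrences in a method for (1.1) that needs only a few vectors. Their proof of superlinear convergence lets the inner iteration reach the exact solution of (1.2). It thus rests on finite termination: in real arithmetic, $d$ steps suffice when $J$ has $d$ distinct singular values. We ask whether any algorithm can keep both the short termination and the small storage when numbers have finite length.

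Earlier work on precision concerns particular recurrences. Greenbaum [8] showed that finite precision conjugate gradients behaves like the exact method on a matrix with clustered eigenvalues; see Chen [3] for a recent simpler analysis. Musco, Musco and Sidford [14] found spectra with $O(\log^2\kappa)$ points on which this theory cannot guarantee fewer than $\Omega(\kappa^{1/5})$ iterations at $O(\log\kappa)$ bits. As they point out, this limits a method of analysis and is not a lower bound for algorithms. The number of bits needed for termination on schedule is the subject of [1, Problem 2.17] and is studied in [18].

Lower bounds for general algorithms, such as [4, 6], count products and leave memory unrestricted. Woodworth and Srebro [19] asked how memory affects oracle complexity. Trade-offs are known for nonsmooth convex minimization [12] and for regression from random samples [17]. We know of no earlier trade-off for linear systems with exact, adaptively chosen products.

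Our main result, Theorem 4.3, is such a trade-off. Let $0<\delta<1/2$, $\kappa\ge d^2$ and $n\ge64d^3$. Suppose that an algorithm with $S$ bits of memory reaches relative residual $\sqrt\delta/300$ in $N$ calls, on all positive definite systems with at most $d$ distinct eigenvalues and condition number at most $\kappa$. Then

$$N+2\ \ge\ c(\delta)\min\left\{\frac{d^2\ln\kappa}{S/n+\ln\kappa},\ \kappa^{1/2-\delta}\right\}. \tag{1.3}$$

So, with a bounded number of vectors of $O(\log\kappa)$-bit numbers, the classical count $O(\min\{d,\sqrt\kappa\})$ gives way to a lower bound $\Omega(\min\{d^2,\kappa^{1/2-\delta}\})$. We assume no model of rounding errors, and the iterates need not lie in a Krylov space.

The proof attaches a polynomial $\Phi$ to a run of the algorithm. The total variation of $\ln\Phi$ is bounded above by the number of bits per unknown used in all the calls. It is bounded below by a multiple of $d^2\ln\kappa$ if the run is short and successful.

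Section 2 defines the model and gives the algorithms. Section 3 proves the two estimates of total variation, and Sect. 4 derives (1.3). Section 5 compares the upper and lower bounds. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\log$ has base 2.

## 2 Algorithm

### 2.1 The Model

A *solver* works in rounds. In each round it makes one *call*, which returns $F(x)$, $F'(x)v$ or $F'(x)^{\mathrm T}v$ exactly, for operands of its choice. Its choices are measurable functions of the earlier answers and of a random seed. We consider two restrictions.

- The solver has **$S$ bits of memory** if only a string of $S$ bits passes from one round to the next. Each call, and the final output, is determined by the current string. The new string is a function of the old string and the answer. All these functions may depend on the seed and the round number, and computation within a round is free.
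- The solver has **$S$-bit operands** if, for each seed and round, the call is taken from a list of at most $2^S$ possibilities fixed in advance, and likewise for the output. Its memory is unlimited.

A solver with $S$ bits of memory has $S$-bit operands. Rounded answers can be simulated from exact ones, so our lower bound covers them as well.

### 2.2 Algorithm SCG

In the rest of this section the point $x$ is fixed, and its storage is not counted.

**Assumption 2.1** The problem is scaled so that $\frac12\le\|F\|\le1$ and the singular values of $J$ lie in $[1/\kappa,1]$, where $\kappa\ge2$ is known.

Let $\varrho_d$ be the value of $\|F+Jp\|$ after $d$ exact conjugate gradient steps for (1.2), started at zero. It vanishes if $J$ has at most $d$ distinct singular values. The following simulated conjugate gradient algorithm (SCG) nearly attains $\varrho_d$.

**Initialization Step**

Choose $2\le d\le n$ and $\varepsilon\in(0,1)$. Put $\Gamma=(1+\kappa^2)^d$, and let $\tau$ be the largest power of two not exceeding $(\varepsilon/(16\Gamma))^2$.

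**Main Step**

1. For $0\le i\le2d$, compute $\hat\mu_i$ within $\tau$ of $\mu_i=F^{\mathrm T}(JJ^{\mathrm T})^iF$.
2. Minimize $\sum_{i,j=0}^dc_ic_j\hat\mu_{i+j}$ over $c\in\tau\mathbb Z^{d+1}$ with $c_0=1$ and $\sum|c_i|\le\Gamma$.
3. Return a vector $p$ within $\varepsilon/4$ of $\sum_{i=1}^dc_it_i$, where each $t_i$ is within $\tau$ of $J^{\mathrm T}(JJ^{\mathrm T})^{i-1}F$.

These steps involve numbers of $O(P)$ bits, where

$$P=d\log\kappa+\log(n/\varepsilon).$$

We next show how to avoid storing vectors of such numbers. We split operands into digits, as in accurate matrix multiplication [15], and recompute the digits by a halving recursion in the manner of Savitch [16]. Modular arithmetic also saves space for integer matrices [11], but our Jacobian is a real black box.

A *chain* is a product $C_k\cdots C_1$ of compatible factors from $\{F,F^{\mathrm T},J,J^{\mathrm T}\}$, with $F$ regarded as an $n\times1$ matrix. Each factor has norm at most one and is applied by one call. A vector is *short* if its entries lie in $\{-3,\dots,3\}$.

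Put $\sigma=\lceil\log(4d+2)\rceil$ and $a=\lceil\log(4\sqrt n)\rceil$. Let $W$ be the least integer with

$$\sqrt n\,2^{-W}(1+2^a)^\sigma\le\tau/2,$$

and put $K=(2W+2a)^\sigma$ and $q=\lceil\log K\rceil$. Since $P\ge d$, we have

$$W=O(P\log d),\qquad K=P^{O(\log d)},\qquad q=O(\log d\log P).$$

Let $[\,\cdot\,]$ denote entrywise rounding to the nearest multiple of $2^{-q}$, with ties rounded up.

**Procedure Stream**$(C_k\cdots C_1,y)$, for $y$ short and $k\le2^\sigma$

1. If $k=1$, emit $C_1y$ and return.
2. Write the chain as $C''C'$, where $C'$ has $\lceil k/2\rceil$ factors. In terms of the vectors $w_1,w_2,\dots$ that Stream$(C',y)$ emits, define (but do not store)
$$u_{-a}=0,\qquad u_j=\Big\lfloor\tfrac12+\sum_i[2^jw_i]\Big\rfloor,\qquad z_j=u_j-2u_{j-1}\qquad(-a<j\le W).$$
3. For $j=-a+1,\dots,W$, do the following.
   - Run Stream$(C',y)$, accumulating modulo 8 the sums that define $u_j$ and $u_{j-1}$. Recover $z_j$ from its residue modulo 8.
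   - Run Stream$(C'',z_j)$, and emit each of its vectors multiplied by $2^{-j}$.

Every emitted vector comes from a single answer and is consumed in the round in which that answer arrives.

### 2.3 Properties of the Algorithm

**Lemma 2.2** *Under Assumption 2.1, the output of SCG satisfies $\|F+Jp\|\le\varrho_d+\varepsilon\|F\|$ and $\|p\|<3\kappa$.*

*Proof* Put $R(c)=\|\sum_ic_i(JJ^{\mathrm T})^iF\|$, so that $R(c)^2=\sum c_ic_j\mu_{i+j}$. The conjugate gradient residual polynomial is a product of at most $d$ factors $1-\lambda/\theta$, with Ritz values $\theta\in[\kappa^{-2},1]$. Its coefficients therefore have absolute sum at most $\Gamma$. Truncating them toward zero gives a vector that is admissible in step 2 and has $R\le\varrho_d+d\tau$.

On admissible vectors, the computed quadratic form differs from $R^2$ by at most $\Gamma^2\tau$. Hence the chosen $c$ has $R(c)\le\varrho_d+d\tau+\Gamma\sqrt{2\tau}$, and

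$$\|F+Jp\|\le R(c)+\Gamma\tau+\varepsilon/4\le\varrho_d+4\Gamma\sqrt\tau+\varepsilon/4\le\varrho_d+\varepsilon/2 .$$

This proves the first claim. Since $\varrho_d\le1$, it also gives $\|Jp\|<3$. □

**Lemma 2.3** *Under Assumption 2.1, Stream is well defined, makes at most $K$ calls and uses $O(n\sigma q)$ bits of memory. The sum of its emitted vectors is within $\tau/2$ of $C_k\cdots C_1y$.*

*Proof* We show by induction on $s\le\sigma$ that a chain of length at most $2^s$ needs at most $(2W+2a)^s$ calls and has error at most

$$e_s=\sqrt n\,2^{-W}\sum_{i=0}^{s-1}(1+2^a)^i\le\tau/2 .$$

This is clear for a single factor. In the inductive step put $t=\sum_iw_i$. Then $\|t\|\le3\sqrt n+1\le2^a$. There are at most $K$ terms $w_i$, so

$$\|u_j-2^jt\|_\infty\le1\qquad(-a\le j\le W).$$

Thus $z_j$ is short and is determined by its residue modulo 8.

The sum $\sum_j2^{-j}z_j$ telescopes to $2^{-W}u_W$, which is within $\sqrt n\,2^{-W}$ of $t$. Since $\sum_{j>-a}2^{-j}=2^a$, the total error is at most $e_{s-1}+\sqrt n\,2^{-W}+2^ae_{s-1}=e_s$. Step 3 makes $2(W+a)$ recursive invocations, which gives the number of calls.

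Each of the $O(\sigma)$ active levels stores two short vectors, two accumulators with $q+3$ bits per entry, and its counters. □

**Theorem 2.4** *Under Assumption 2.1, a step with $\|F+Jp\|\le\varrho_d+\varepsilon\|F\|$ can be computed deterministically in each of the following ways:*

(a) *with $4d+1$ calls and $O(nP)$ bits of memory;*

(b) *with $O(d+dP/B)$ calls and $O(nB)$-bit operands, for any integer $B\ge\log(n\kappa/\varepsilon)$;*

(c) *with $P^{O(\log d)}$ calls and $O\big(n\log(n\kappa/\varepsilon)+n\log^2d\,\log P+dP\big)$ bits of memory.*

*Proof* (a) Number the terms of the sequence $F,\ J^{\mathrm T}F,\ JJ^{\mathrm T}F,\dots$ from zero. Term $i$ has squared norm $\mu_i$, and the odd terms are the vectors needed in step 3. If each computed term is truncated toward zero to $W'$ binary places, term $i$ has error at most $(i+1)\sqrt n\,2^{-W'}$. So $W'=O(P)$ suffices. One pass of $2d+1$ calls performs step 1, and a second pass of $2d$ calls performs step 3.

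(b) In (a), write each operand as a combination of $O(1+P/B)$ integer vectors with entries of modulus at most $2^B$, and combine the answers. By Lemma 2.2, the output needs only $O(B)$ bits per entry.

(c) Each quantity in steps 1 and 3 is a chain of length at most $4d+2$ applied to $y=1$. Evaluate it by Stream. For a moment $\mu_i$, the emitted scalars have modulus at most $3\sqrt n\,2^{a\sigma}$. They can be added in one accumulator of $O(P\log d)$ bits, and the result stored in $O(P)$ bits, with total rounding error at most $\tau/2$.

The vector $\sum c_it_i$ is a sum of at most $dK$ scaled emitted vectors. Round each to the coarsest dyadic grid of spacing at most $\varepsilon/(2\sqrt n\,dK)$. The sum $p$ of the rounded vectors is admissible in step 3, so $\|p\|<3\kappa$. It is therefore enough to accumulate it modulo $2^{\lceil\log(8\kappa)\rceil}$. This takes $O(\log(n\kappa/\varepsilon)+q)$ bits per entry, and Lemma 2.3 gives the remaining costs. □

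## 3 Two Estimates of Total Variation

We write $\operatorname{Var}$ for total variation on $[0,1]$. For a matrix $X$ with singular values $s_1(X)\ge s_2(X)\ge\cdots$, put

$$\nu(X)=\sum_i\ln(1+s_i(X)).$$

Weyl's inequality $s_{2i-1}(X+Y)\le s_i(X)+s_i(Y)$ gives

$$\nu(X+Y)\le2\nu(X)+2\nu(Y). \tag{3.1}$$

The first estimate will convert a bound on bits into a bound on oscillation.

**Lemma 3.1** *Let $M(\lambda)=M_0+\lambda M_1$ with real $m\times m$ coefficients, and let $\Psi(\lambda)=\det(I+M(\lambda)^{\mathrm T}M(\lambda))$. Then $\operatorname{Var}(\ln\Psi)\le4\nu(M_1)$.*

*Proof* We may assume that $\Psi$ is not constant. It is positive on $\mathbb R$, so there it is a constant multiple of $\prod_{j=1}^l|\lambda-\rho_j|^2$, with $l\le m$ and $\operatorname{Im}\rho_j>0$.

Put $\varphi(y)=\ln(1+1/y)$. The function $\ln|\lambda-\rho_j|$ has at most two monotone pieces on $[0,1]$, and it changes by at most $\varphi(\operatorname{Im}\rho_j)$ on each. Hence

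$$\operatorname{Var}(\ln\Psi)\le4\sum_j\varphi(\operatorname{Im}\rho_j). \tag{3.2}$$

For $t=0,1$ let $H_t=\begin{bmatrix}0&M_t^{\mathrm T}\\M_t&0\end{bmatrix}$. Then $\det(H_0-\mathrm iI+\lambda H_1)=(-1)^m\Psi(\lambda)$. So the numbers $1/\rho_j$, with their multiplicities, are eigenvalues of $-(H_0-\mathrm iI)^{-1}H_1$. A Schur decomposition gives a matrix $X$ with $l$ orthonormal columns and a matrix $Z$ with eigenvalues $\rho_1,\dots,\rho_l$ such that

$$(H_0-\mathrm iI)X+H_1XZ=0 .$$

Put $Q=X^*H_1X$. Multiplying by $X^*$ and subtracting the adjoint equation gives

$$QZ-Z^*Q=2\mathrm iI. \tag{3.3}$$

Since $e^{\mathrm itZ}\to0$ as $t\to\infty$, it follows that $Q=2\int_0^\infty(e^{\mathrm itZ})^*e^{\mathrm itZ}\,\mathrm dt$. In particular, $Q$ is positive definite.

By (3.3), the matrix $Z'=Q^{1/2}ZQ^{-1/2}$ satisfies $(Z'-Z'^*)/(2\mathrm i)=Q^{-1}$. In a Schur basis of $Z'$, the diagonal entries of $Q^{-1}$ are therefore the numbers $\operatorname{Im}\rho_j$. As $\varphi$ is convex, Jensen's inequality gives

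$$\sum_j\varphi(\operatorname{Im}\rho_j)\le\operatorname{tr}\varphi(Q^{-1})=\ln\det(I+Q).$$

The eigenvalues of $H_1$ are $\pm s_j(M_1)$. By interlacing, the $j$th largest eigenvalue of $Q$ is at most $s_j(M_1)$. Thus $\ln\det(I+Q)\le\nu(M_1)$, and (3.2) completes the proof. □

For a polynomial $\Phi$, put $\|\Phi\|_r=\max_{|z|\le r}|\Phi(z)|$. The next lemma is a special case, up to constants, of an estimate of Beurling [2]. We include a proof.

**Lemma 3.2** *Let $\Phi$ be a nonconstant polynomial, $0<r<R$ and $0<\eta<\|\Phi\|_r$. Then the set $E=\{t\in[r,R]:|\Phi(t)|\le\eta\}$ satisfies*

$$\int_E\frac{\mathrm dt}t\le2\ln\frac{3\ln(\|\Phi\|_{2R}/\eta)}{\ln(\|\Phi\|_r/\eta)} .$$

*Proof* Let $f(z)=\exp\big(-\frac12\int_E\frac{\mathrm dt}{t-z}\big)$. Off $E$, this function is analytic and its argument lies in $(-\pi/2,\pi/2)$. On $|z|=2R$ the exponent has modulus at most $\frac12\ln2$, so $\operatorname{Re}f\ge\frac12$ there. The maximum principle on $\{|z|<2R\}\setminus E$ gives

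$$\ln(|\Phi(z)|/\eta)\le2\ln(\|\Phi\|_{2R}/\eta)\operatorname{Re}f(z).$$

Choose $z$ with $|z|=r$ and $|\Phi(z)|=\|\Phi\|_r$. Then $z\notin E$, and $\operatorname{Re}\frac1{t-z}\ge\frac1{t+r}$ for $t\in E$. Since $\int_r^\infty\big(\frac1t-\frac1{t+r}\big)\mathrm dt=\ln2$, we get $|f(z)|\le\sqrt2\exp\big(-\frac12\int_E\mathrm dt/t\big)$. The claim follows because $2\sqrt2<3$. □

From now on we use the $d$ nodes

$$\lambda_j=\kappa^{-1}e^{jh}\quad(0\le j\le k),\qquad k=d-1,\qquad h=\frac{\ln\kappa}k . \tag{3.4}$$

The second estimate concerns polynomials that are larger at zero than at most of the nodes.

**Lemma 3.3** *Let $0<\delta<1/2$, let $d$ be sufficiently large in terms of $\delta$, and let $\kappa\ge d^2$. Let $\Phi$ be a polynomial of degree $l\le4\kappa^{1/2-\delta}$ that is positive on $\mathbb R$. Suppose that $\Phi(0)\ge32$, and that $\Phi(\lambda_j)\le e$ for all but at most $\delta k/8$ indices $j$. Then*

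$$\operatorname{Var}(\ln\Phi)\ge\tfrac1{16}\delta^3k^2\ln\kappa .$$

*Proof* Put $w(r)=\ln\|\Phi\|_r-2$. Then $w\ge1$ and $w(2)\le w(\lambda_0)+l\ln(2\kappa)$. For large $d$, it follows that

$$\Lambda:=2\ln\frac{18\,w(2)}{w(\lambda_0)}\le2\ln\big(18+18\,l\ln(2\kappa)\big)\le\Big(1-\frac{3\delta}2\Big)kh-1. \tag{3.5}$$

Consider the $k$ cells $[\lambda_{j-1},\lambda_j]$, each of logarithmic length $h$. Discard those with $\Phi>e$ at an endpoint; there are at most $\delta k/4$. Call a remaining cell *flat* if $\Phi\le e^2$ on it, and *active* otherwise.

Let $a_i$ be the number of flat cells in $[\lambda_0,\lambda_i]$. Lemma 3.2 with $\eta=e^2$ gives

$$a_ih\le2\ln\frac{3w(2\lambda_i)}{w(\lambda_0)} . \tag{3.6}$$

Taking $i=k$ and using (3.5), we find at least $g=\lfloor\delta k/2\rfloor$ active cells. Fix the least $i$ such that $[\lambda_0,\lambda_i]$ contains $g$ of them.

Each active cell contains two zeros of $\Phi-e^2$ in its interior. For the $s$th active cell to the left of $\lambda_i$, these zeros $t$ satisfy $\ln(\lambda_i/t)\ge(s-1)h$. Jensen's formula gives

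$$\|\Phi-e^2\|_{\lambda_i}\ge(32-e^2)\,e^{g(g-1)h}.$$

Since $32\ge3e^2$, we conclude that

$$w_*:=w(2\lambda_i)\ge g(g-1)h. \tag{3.7}$$

Now put $\eta=e^{2+w_*/2}$, and let $a'$ be the number of cells in $[2\lambda_i,1]$ on which $\Phi\le\eta$. A second application of Lemma 3.2 gives

$$a'h\le2\ln\frac{6w(2)}{w_*}.$$

This also holds when $2\lambda_i\ge1$, since then $a'=0$. Adding (3.6) yields $(a_i+a')h\le\Lambda$.

At most $1+1/h$ cells to the right of $\lambda_i$ fail to lie in $[2\lambda_i,1]$. So the number of undiscarded cells on which $\Phi$ somewhere exceeds $\eta$ is at least

$$k-\frac{\delta k}4-g-\frac{\Lambda+1}h-1\ \ge\ \frac{3\delta k}4-1\ \ge\ \frac{\delta k}2 .$$

On each such cell $\ln\Phi$ rises from at most 1 to more than $2+w_*/2$ and falls back, so its variation there is at least $w_*$. Finally use (3.7) and $g(g-1)\ge\delta^2k^2/8$. □

## 4 Lower Bound Analysis

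Let $\mathcal F(n,d,\kappa)$ be the class of maps $F(x)=Ax-b$ with $\|b\|=1$, where $A$ is symmetric and has at most $d$ distinct eigenvalues, all in $[1/\kappa,1]$.

**Assumption 4.1** We have $d\ge2$, $\kappa\ge d^2$ and $n\ge64d^3$.

Let $D$ be diagonal with the eigenvalues (3.4). Choose their multiplicities so that $n_j\ge n/(4d)$ for all $j$ and $n_0,n_k\ge n/4$. Our random instance has a fixed unit vector $b$ and the matrix $A=U^{\mathrm T}DU$, where $U$ is a Haar distributed orthogonal matrix. For a matrix $Y$ with $n$ rows, $Y_j$ denotes the block of rows belonging to $\lambda_j$.

We use two standard facts about a $p\times m$ standard Gaussian matrix $Z$ with $p\ge m$.

- If $p\ge16m$, its singular values lie in $[\sqrt p/2,2\sqrt p]$ with probability at least $1-2e^{-p/32}$ [5].
- The determinant $\det(Z^{\mathrm T}Z)$ is distributed as a product of independent variables $\chi^2_p,\dots,\chi^2_{p-m+1}$ [13].

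The following lemma describes the run of an arbitrary solver. Its first part counts possible states, as is usual in memory lower bounds [12]. Its second part uses rotation invariance in the manner of [4, 6].

**Lemma 4.2** *Let Assumption 4.1 hold and let $m\le d^2$. Suppose that $V=[v_1,\dots,v_m]$ has orthonormal columns, that each $v_t$ is a measurable function of $Av_1,\dots,Av_{t-1}$, and that $V$ takes at most $2^{mS}$ values. Put $Y=UV$.*

*With probability at least $1-2de^{-d^2/2}-2^{1-n/32}$, there is a pencil $T(\lambda)=T_0+\lambda T_1$ with the following properties:*

(1) *$T_0$ is upper triangular and invertible, and $T_1$ is strictly upper triangular.*

(2) *For every $j$, the singular values of $Y_jT(\lambda_j)$ lie in $\big[\frac12\sqrt{n_j/n},\ 2\sqrt{n_j/n}\big]$.*

(3) *The determinant of $T(\lambda)$, which is independent of $\lambda$, has modulus at most $2^{(3+16S/n)m}$.*

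*Proof* We first show that, except with probability $2^{-n/32}$,

$$\det(Y_0^{\mathrm T}Y_0)\ge2^{-(4+32S/n)m}. \tag{4.1}$$

Fix a deterministic matrix $V$ with orthonormal columns. Then $UV$ is distributed as $Z(Z^{\mathrm T}Z)^{-1/2}$ for an $n\times m$ standard Gaussian $Z$, and this factor is independent of $Z^{\mathrm T}Z$.

Let $\theta=\lceil n/32\rceil$. For $p>2\theta$ we have $\mathbb E(\chi_p^2)^{-\theta}=\prod_{i=1}^\theta(p-2i)^{-1}$. Since $n_0-m-2\theta\ge n/8$, independence gives

$$\mathbb E\det(Y_0^{\mathrm T}Y_0)^{-\theta}=\frac{\mathbb E\det(Z_0^{\mathrm T}Z_0)^{-\theta}}{\mathbb E\det(Z^{\mathrm T}Z)^{-\theta}}=\prod_{t=0}^{m-1}\prod_{i=1}^\theta\frac{n-t-2i}{n_0-t-2i}\le8^{m\theta}.$$

By Markov's inequality, (4.1) fails for this $V$ with probability at most $2^{-m\theta-mS}$. A union bound over the possible values of $V$ proves the claim.

Next we reveal $U$ gradually. In round $t$ we reveal first $y_t=Uv_t$ and then $Av_t=U^{\mathrm T}Dy_t$. Each is the image under $U$ or $U^{\mathrm T}$ of a vector that is already determined. By invariance of Haar measure, the conditional law of $U$ before round $t$ is therefore uniform on the orthogonal matrices with $Uv_s=y_s$ and $U(Av_s)=Dy_s$ for $s<t$.

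Put $\mathcal W_t=\operatorname{span}\{y_s,Dy_s:s<t\}$. Let $v_t^\perp$ be the component of $v_t$ orthogonal to all $v_s$ and $Av_s$ with $s<t$. If $v_t^\perp\ne0$, the direction of $Uv_t^\perp$ is conditionally uniform on the unit sphere of $\mathcal W_t^\perp$. If $v_t^\perp=0$, draw such a direction independently.

Multiply this direction by an independent $\chi$ variable with $\dim\mathcal W_t^\perp$ degrees of freedom, and add an independent standard Gaussian vector of $\mathcal W_t$. The result $g_t$ is standard Gaussian conditionally on the past, and it gives no information on $U$ beyond $y_t$. Thus $g_1,\dots,g_m$ are independent standard Gaussian vectors, and

$$y_t-\alpha_tg_t\in\mathcal W_t \tag{4.2}$$

for some scalars $\alpha_t$.

Suppose that (4.1) holds. If some $\alpha_t$ vanished, column $t$ of $Y_0$ would be a combination of the earlier columns, because $D$ acts as a scalar on this block. This contradicts (4.1). So we can solve (4.2) for each $g_t$, and obtain

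$$G:=n^{-1/2}[g_1,\dots,g_m]=YT_0+DYT_1,$$

with $T_0$ and $T_1$ as in (1).

In block $j$ this reads $G_j=Y_jT(\lambda_j)$. Since $n_j\ge16d^2\ge16m$, property (2) fails with probability at most $2de^{-d^2/2}$. Finally,

$$\det(G_0^{\mathrm T}G_0)=\det(Y_0^{\mathrm T}Y_0)\,(\det T(\lambda_0))^2,$$

so (2) and (4.1) imply (3). □

We can now prove the main result.

**Theorem 4.3** *For each $\delta\in(0,1/2)$ there is $c>0$ with the following property. Let Assumption 4.1 hold. Suppose that a solver has $S$-bit operands, as is the case if it has $S$ bits of memory, and makes at most $N$ calls. Suppose that for every $F\in\mathcal F(n,d,\kappa)$ it returns, with probability at least $1/2$, a point $\hat x$ with $\|F(\hat x)\|\le\varepsilon:=\sqrt\delta/300$. Then*

$$N+2\ \ge\ c\,\min\left\{\frac{d^2\ln\kappa}{S/n+\ln\kappa},\ \kappa^{1/2-\delta}\right\}.$$

*Proof* Put $m=N+2$. The minimum is at most $d^2$. By decreasing $c$, we may therefore assume that $d$ is large in terms of $\delta$ and that $m\le\min\{d^2,\kappa^{1/2-\delta}\}$.

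*Reduction to Lemma 4.2.* Fix a seed for which the solver succeeds on our random instance with probability at least $1/2$. Pad its run to exactly $N$ calls. Since $b$ is fixed, each call amounts to one product with $A$.

List $b$, the $N$ vectors multiplied by $A$, and $\hat x$. Orthonormalize this list in order. Whenever a vector lies in the span of the columns already built, use instead the first coordinate vector outside that span. The resulting matrix $V$ satisfies the hypotheses of Lemma 4.2, and

$$b=Ve_1,\qquad\hat x=V\xi$$

for some $\xi\in\mathbb R^m$.

For large $d$, the exceptional probability in Lemma 4.2 is less than $1/2$. Fix an outcome in which the solver succeeds and the pencil $T$ exists. Success implies $\|\xi\|\le2\kappa$. As $\|Y_j\|\le1$, property (2) gives

$$\|T(\lambda_j)^{-1}\|\le4\sqrt d\ \text{ for all }j,\qquad\|T(\lambda_j)^{-1}\|\le4\ \text{ for }j=0,k. \tag{4.3}$$

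*The residual.* Define

$$r(\lambda)=T(\lambda)^{-1}(e_1-\lambda\xi).$$

Block $j$ of $U(b-A\hat x)$ equals $Y_j(e_1-\lambda_j\xi)=Y_jT(\lambda_j)\,r(\lambda_j)$. Hence, by (2),

$$\sum_{j=0}^k\|r(\lambda_j)\|^2\le16d\varepsilon^2. \tag{4.4}$$

By (1), $T(\lambda)e_1=\beta e_1$ for a constant $\beta\neq0$. By (2), $\beta^2=\sum_j\|Y_jT(\lambda_j)e_1\|^2\le4$. Therefore

$$\|r(0)\|=1/|\beta|\ge\tfrac12. \tag{4.5}$$

*The polynomial.* Put $\gamma=6\kappa$ and

$$M(\lambda)=\begin{bmatrix}\gamma T(\lambda)&-12\gamma^2(e_1-\lambda\xi)\\0&\gamma\end{bmatrix},\qquad\text{so that}\qquad M(\lambda)^{-1}=\begin{bmatrix}\gamma^{-1}T(\lambda)^{-1}&12\,r(\lambda)\\0&\gamma^{-1}\end{bmatrix}.$$

The determinant of $M(\lambda)$ is constant. Thus

$$\Phi(\lambda)=\frac{\det(I+M(\lambda)^{\mathrm T}M(\lambda))}{(\det M(\lambda))^2}=\det\big(I+M(\lambda)^{-\mathrm T}M(\lambda)^{-1}\big)$$

is a polynomial, of degree at most $2m+2\le4\kappa^{1/2-\delta}$. For real $\lambda$, in terms of the Frobenius norm,

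$$1+\|M(\lambda)^{-1}\|_{\mathrm F}^2\le\Phi(\lambda)\le\exp\|M(\lambda)^{-1}\|_{\mathrm F}^2 .$$

*Lower estimate of the variation.* From (4.5) we get $\Phi(0)\ge37$. From (4.3),

$$\|M(\lambda_j)^{-1}\|_{\mathrm F}^2\le\frac{16dm+1}{36\kappa^2}+144\|r(\lambda_j)\|^2\le\frac12+144\|r(\lambda_j)\|^2 .$$

By (4.4), the number of indices with $\Phi(\lambda_j)>e$ is at most $4608\,d\varepsilon^2\le\delta k/8$. Lemma 3.3 applies and gives

$$\operatorname{Var}(\ln\Phi)\ge\tfrac1{16}\delta^3(d-1)^2\ln\kappa. \tag{4.6}$$

*Upper estimate of the variation.* For $j=0,k$ put $X_j=\gamma T(\lambda_j)/(1-\lambda_0)$. Since $\lambda_k=1$, we have $\gamma T_1=X_k-X_0$. By (4.3), all singular values of $X_j$ are at least one. So property (3) gives

$$\nu(X_j)\le m\ln2+\ln|\det X_j|=O\big(m(\ln\kappa+S/n)\big).$$

The coefficient $M_1$ of $\lambda$ in $M(\lambda)$ is the sum of $\gamma T_1$, bordered by zeros, and a matrix of rank at most one and norm $12\gamma^2\|\xi\|=O(\kappa^3)$. By (3.1) and Lemma 3.1,

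$$\operatorname{Var}(\ln\Phi)\le4\nu(M_1)\le Cm(\ln\kappa+S/n)$$

with an absolute constant $C$. Comparison with (4.6) proves the theorem. □

## 5 Comparison of the Bounds

**Corollary 5.1** *Let $d\ge2$, $\kappa\ge d^5$ and $64d^3\le n\le\kappa^d$. Consider the task of finding $\hat x$ with $\|F(\hat x)\|\le10^{-3}$, with probability at least $1/2$, for every $F\in\mathcal F(n,d,\kappa)$. The following hold with absolute constants.*

(1) *The task can be done with $4d+1$ calls and $O(nd\log\kappa)$ bits of memory. Any solver with $N$ calls and $S$ bits of memory satisfies*
$$S\ge\Big(\frac{c\,d^2}{N+2}-1\Big)\,n\ln\kappa .$$

(2) *Let $\log(n\kappa)\le B\le d\log\kappa$, and let $C$ be a sufficiently large constant. Among solvers with $CnB$-bit operands, the least value of $N+2$ is $\Theta(d^2\log\kappa/B)$.*

(3) *Suppose also that $n\le\kappa$ and $\log\kappa\ge\log^3d$. With $O(n\log\kappa)$ bits of memory, $(d\log\kappa)^{O(\log d)}$ calls suffice, and $N+2=\Omega(d^2)$ is necessary.*

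*Proof* Apply Theorem 4.3 with $\delta=1/10$. Then $\sqrt\delta/300>10^{-3}$ and $\kappa^{1/2-\delta}\ge d^2$, so the minimum equals its first term. This gives all the lower bounds.

For the upper bounds apply Theorem 2.4 at $x=0$ with $\varepsilon=10^{-3}$, using word length $\lceil B\rceil+10$ in part (b). Here $\varrho_d=0$ and $P=O(d\log\kappa)$. Under the hypotheses of (3), we also have $\log^2d\,\log P=O(\log\kappa)$ and $dP=O(n\log\kappa)$. □

In this range and for large $d$, part (1) answers the question of Sect. 1. Termination in $O(d)$ calls costs $\Theta(nd\log\kappa)$ bits, which is the size of a full Lanczos basis stored with $O(\log\kappa)$ bits per entry. No rearrangement of the conjugate gradient and Lanczos recurrences, and no other algorithm with the same access to $F$, can lower this order. Since affine maps are among the systems (1.1), the lower bound applies to every such solver for nonlinear systems.

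Part (3) shows that small storage alone does not force the long delays allowed by the finite precision theory. For $d$ of order $\log^2\kappa$, the regime of [14], it gives $\exp(O((\log\log\kappa)^2))$ calls, against the $\Omega(\kappa^{1/5})$ found there for Greenbaum's bound. The two results are consistent, because Stream reads digits of each answer far beyond working precision, although it keeps only a few of them.

These are complexity results: the constants have not been optimized, and we make no claim that SCG is efficient in practice. Two questions remain open. First, with $O(n\log\kappa)$ bits of memory there is a gap between our quadratic lower bound and our quasi-polynomial upper bound. Second, the lower bound uses eigenvalues of high multiplicity and does not cover $d$ comparable to $n$. In particular, it does not settle the $n$-step question in [1].
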